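\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\per}{per}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
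\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hP}{\widehat{\Pi}}

\title{Exact Rates and a Central Limit Theorem for Estimating\\ the Full Expected Signature of a Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected signature of a process is commonly estimated by averaging signatures over windows of one long trajectory. We determine the exact order of the mean-squared error of this estimator, with all signature levels retained, for continuously observed centered Gaussian processes with stationary increments. We assume that the second level of the signature exists and that the spectral measure is uniformly elliptic in two coordinates. The coordinates may be correlated, and no mixing or covariance decay is required. For sliding windows and for non-overlapping blocks, the error is comparable to the sum of two explicit quantities: the correlation integral of the spectral measure, and a term that records resonance between the spectrum and the placement of the windows. For stationary processes, sliding windows are rate-optimal among all window averages. Blocks match them for almost every block length, but can be polynomially slower at exceptional lengths. We obtain a necessary and sufficient condition for the parametric rate and show that, under it, all limit laws of the untruncated estimator are Gaussian. If the spectral density is positive definite almost everywhere near the origin, no window average estimates a linear functional involving a level above the first faster than the parametric rate. For fractional Ornstein--Uhlenbeck processes with correlated, non-degenerate noise and $H>1/4$, the full signature thus satisfies a central limit theorem whose covariance degenerates exactly on levels zero and one.
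\end{abstract}

\section{Introduction}
\label{sec:intro}

We determine how fast the expected signature of a Gaussian process is recovered by averaging along one trajectory. The signature is the sequence of iterated integrals of a path \citep{Lyons1998,FV2010}, and its mean plays the role of the moment sequence for laws on path space \citep{CL2016}. Given a trajectory of length about $T$, one computes the signatures of windows of a fixed length $\Delta$ and averages them. The windows may be disjoint blocks, or they may slide.

The available guarantees for this procedure give sufficient conditions on the dependence and concern a fixed number of levels. They do not say what the error is for a given process, when the rate $1/T$ fails, or whether the answer changes when all levels are kept. The last question matters because it is the whole expected signature that characterizes a law.

Let $X$ be a centered Gaussian process with stationary increments, let $\mu$ be the trace of the spectral measure of $dX$, and write $\jb\lambda=(1+\lambda^2)^{1/2}$. Let $\Pi$ be the distribution of the left endpoints of the windows. Suppose that the second level of the signature exists and that the spectral measure is uniformly elliptic in two coordinates (Assumptions~\ref{ass:level2} and~\ref{ass:ell}). For continuously observed blocks or sliding windows, Theorem~\ref{thm:rate} shows that the mean-squared error (MSE), summed over all levels, satisfies
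\begin{equation}
\label{eq:intro}
\MSE\;\asymp\;\iint_{|\lambda-\lambda'|\le 1/T}\frac{\mu(d\lambda)\,\mu(d\lambda')}{\jb\lambda\jb{\lambda'}}
\;+\;\int|\hP(\lambda)|^2\,\frac{\mu(d\lambda)}{\jb\lambda^2}.
\end{equation}
The bound is two-sided and holds for every $T\ge\Delta$. The measure $\mu$ may have poles, atoms or a singular continuous part. The first term is $O(1/T)$ exactly when $\mu/\jb\lambda$ has a square-integrable density. The second term describes resonance. For a stationary process it does not affect the rate of sliding windows, nor that of blocks of almost every length, but it dominates when the block length is a period of a seasonal long-memory component. Theorem~\ref{thm:clt} shows that the rate $1/T$ forces all limit laws of the untruncated estimator to be Gaussian. Theorem~\ref{thm:livsic} shows, under a positivity condition at low frequencies, that the telescoping of increments at level one is the only source of faster convergence.

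Our starting point is \citet{Schenck2026}, who bounds the MSE of the truncated block average under a covariance-decay assumption and verifies it for fractional Ornstein--Uhlenbeck (fOU) processes with independent coordinates. Correlated coordinates, growing truncation, slowly decaying oscillatory covariances and sharpness of the variance exponent are left open there. Formula~\eqref{eq:intro} addresses all four for the fluctuation term of that estimator in the Gaussian case. \citet{LPV2025} prove consistency, and a central limit theorem for finitely many words under strong mixing and the hypothesis that the long-run covariance is positive definite. \citet{Huber2026} finds sharp discretization rates, minimax rates over classes modeled on fractional Brownian motion with independent coordinates, and a central limit theorem under a summable dependence condition, all at a fixed truncation level. He also discusses non-degeneracy in that setting. Our results are of a different kind: they give the order of the error for each individual law, a condition that is necessary as well as sufficient, and statements about all levels at once. We do not study discretization.

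Several ingredients are classical. Square-summable covariances govern functionals of Hermite rank two \citep{BM1983,Arcones1994}. Time averages of squared Fourier transforms are controlled by the concentration of the measure on short intervals \citep{Strichartz1990,KPG1992}, and seasonal poles are known to alter limit theorems for Gaussian functionals \citep{OOV2000}. These results do not apply directly, because a window signature depends on infinitely many Gaussian variables through singular integrals and has components in every Wiener chaos. Our main tool is an integration-by-parts scheme that rewrites every Wick diagram using only the \emph{first} derivative of the covariance, with exponentially many terms (Appendix~\ref{app:wick}). It was suggested by the level-four formulas of \citet{Schenck2026}. Integrating out one variable of each adjacent pair is an idea of \citet{CF2024}.

Section~\ref{sec:prelim} gives the framework and Section~\ref{sec:main} the results. Section~\ref{sec:examples} treats fOU processes and oscillating memory, and Section~\ref{sec:discussion} lists limitations. Complete proofs are in Appendices~\ref{app:wick}--\ref{app:proofs}.

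\section{Preliminaries}
\label{sec:prelim}

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the law of $X$, the window length $\Delta$ and the weight $r$ below. They never depend on $T$ or on the placement of the windows.

\subsection{Tensor Algebra}

Let $d\ge2$. For a word $w=i_1\cdots i_m$ in the letters $1,\dots,d$, put $|w|=m$ and $e_w=e_{i_1}\otimes\cdots\otimes e_{i_m}$. For $r>0$, let $\bH_r$ be the Hilbert space of tensor series $a=\sum_w a^we_w$ with
\[
\|a\|_r^2=\sum_w r^{2|w|}|a^w|^2<\infty .
\]
The case $r=1$ is the Hilbert--Schmidt norm, and larger $r$ puts more weight on high levels. The inclusion $\bH_{2r}\subset\bH_r$ is compact. The signature $S(x)_{s,t}$ of a smooth path has coordinates
\[
S^w(x)_{s,t}=\int_{s<u_1<\dots<u_m<t}\dot x^{i_1}_{u_1}\cdots\dot x^{i_m}_{u_m}\,du .
\]

\subsection{Spectral Measure}

Throughout, $X=(X_t)_{t\in\R}$ is a continuous, centered, non-constant Gaussian process in $\R^d$ with stationary increments $X_{s,t}=X_t-X_s$. Its spectral representation is
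\[
\E[X_{s,t}X_{s',t'}^{\top}]=\int \mathrm e_{s,t}(\lambda)\,\overline{\mathrm e_{s',t'}(\lambda)}\;\nu(d\lambda),
\qquad \mathrm e_{s,t}(\lambda)=\int_s^te^{i\lambda u}\,du .
\]
Here $\nu$ takes values in the non-negative Hermitian matrices and $\nu(-d\lambda)=\overline{\nu(d\lambda)}$. The symmetric measure $\mu=\tr\nu$ satisfies $\int\jb\lambda^{-2}\mu(d\lambda)<\infty$. If $X$ is stationary with spectral measure $F$, then $\nu(d\lambda)=\lambda^2F(d\lambda)$. Put $\bar\mu(d\lambda)=\jb\lambda^{-1}\mu(d\lambda)$ and define the \emph{correlation integral}
\begin{equation}
\label{eq:energy}
\cE(T)=(\bar\mu\otimes\bar\mu)\bigl\{(\lambda,\lambda'):|\lambda-\lambda'|\le1/T\bigr\},\qquad T>0 .
\end{equation}
Fix a smooth even probability density $\psi$ supported in $[-1,1]$. For $0<\eps\le1/2$ let $\psi_\eps=\eps^{-1}\psi(\cdot/\eps)$ and $X^\eps=X*\psi_\eps$.

\subsection{Assumptions}

\begin{assumption}[Second level]
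\label{ass:level2}
We have $\cE(1)<\infty$, and $\E[S^{ij}(X^\eps)_{0,1}]$ converges as $\eps\downarrow0$ for all letters $i,j$.
\end{assumption}

\begin{assumption}[Ellipticity]
\label{ass:ell}
There is $c_0>0$ such that $(\nu^{ij})_{i,j\le2}\ge c_0\,\mu\,I_2$ as matrix-valued measures.
\end{assumption}

\begin{assumption}[Positivity at low frequencies]
\label{ass:pos}
We have $\nu(d\lambda)\ge f_0(\lambda)I_d\,d\lambda$ for some $f_0\ge0$ that is positive almost everywhere in a neighborhood of the origin.
\end{assumption}

The second part of Assumption~\ref{ass:level2} is automatic if $\nu$ is real, for instance if the coordinates are independent. Assumption~\ref{ass:ell} is needed only for lower bounds. It excludes cases such as a path confined to a line, whose signature is a function of its increment. Under Assumption~\ref{ass:ell}, Assumption~\ref{ass:level2} is equivalent to convergence in $L^2$ of the second level of $S(X^\eps)_{0,1}$; see Proposition~\ref{prop:sig} and the end of Appendix~\ref{app:rate}. Assumption~\ref{ass:pos} enters only through Theorem~\ref{thm:livsic}.

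\begin{proposition}
\label{prop:sig}
Under Assumption~\ref{ass:level2}, for all $\Delta,r>0$ the limit
\[
Z_t=\lim_{\eps\downarrow0}S(X^\eps)_{t,t+\Delta}
\]
exists in $L^2(\Omega;\bH_r)$. The process $(Z_t)_{t\in\R}$ is stationary and $L^2$-continuous.
\end{proposition}

This proposition, proved in Appendix~\ref{app:chaos}, serves to define the estimator. The limit is the usual signature whenever the mollified paths converge to a rough-path lift of $X$, as they do for the natural Gaussian lift of \citet{FV2010}. For those lifts, the decay of the levels is known under complementary Young regularity \citep{CLL2013,CL2016}.

\section{Main Results}
\label{sec:main}

Fix $\Delta>0$ and $r>0$, and let $T\ge\Delta$.

\begin{definition}
A \emph{design} on $[0,T]$ is a probability measure $\Pi$ on $[0,T]$. Its estimator and error are
\[
\hS_\Pi=\int Z_t\,\Pi(dt),\qquad \MSE_r(\Pi)=\E\bigl\|\hS_\Pi-\E Z_0\bigr\|_r^2 .
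\]
The design is \emph{regular} if $\Pi([t,t+\Delta))\le\Delta/T$ for all $t$. The \emph{sliding design} is the uniform distribution on $[0,T]$. For $T=K\Delta$, the \emph{block design} is the uniform distribution on $\{0,\Delta,\dots,(K-1)\Delta\}$. Both are regular.
\end{definition}

With $\hP(\lambda)=\int e^{i\lambda t}\Pi(dt)$, define the \emph{resonance term}
\[
\cR(\Pi)=\int|\hP(\lambda)|^2\,\jb\lambda^{-2}\,\mu(d\lambda).
\]

\begin{theorem}[Exact rate]
\label{thm:rate}
Let Assumption~\ref{ass:level2} hold.
\begin{enumerate}
\item[(i)] Every regular design on $[0,T]$ satisfies
\[
\MSE_r(\Pi)\lesssim\cE(T)+\cR(\Pi)\qquad\text{and}\qquad \MSE_r(\Pi)\lesssim\cE(T)^{1/2}.
\]
\item[(ii)] If Assumption~\ref{ass:ell} also holds, every design on $[0,T]$ satisfies
\[
\MSE_r(\Pi)\gtrsim\cE(T)+\cR(\Pi).
\]
This bound already holds for the contribution of a finite set of words that does not depend on $T$ or $\Pi$.
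\end{enumerate}
In particular, under both assumptions, regular designs are $L^2$-consistent as $T\to\infty$ if and only if $\mu$ has no atoms.
\end{theorem}

\begin{proof}[Proof sketch]
The covariance of two window signatures is a sum of Wick diagrams. A diagram in which $j$ pairs join the two windows belongs to the $j$-th chaos. After the reduction of Appendix~\ref{app:wick}, each such pair costs a local $L^2$ norm of the derivative of the covariance. Plancherel's theorem turns the time average of the squares of these norms into $\cE(T)$, which controls all chaoses of order at least two. The same reduction shows that the first-chaos kernels have Fourier transforms of order $1/\jb\lambda$, which gives $\cR(\Pi)$. The lower bounds come from the word $12$ and the words $1\cdots12$. The complete proof is in Appendix~\ref{app:rate}.
\end{proof}

\begin{theorem}[Parametric rate and Gaussian limits]
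\label{thm:clt}
Let Assumptions~\ref{ass:level2} and~\ref{ass:ell} hold. Let $\Pi_T$ be regular designs on $[0,T]$, where $T$ runs through a sequence tending to infinity. The following are equivalent.
\begin{enumerate}
\item[(i)] $\bar\mu$ has a density in $L^2(\R)$, and $\cR(\Pi_T)=O(1/T)$.
\item[(ii)] $\MSE_r(\Pi_T)=O(1/T)$.
\item[(iii)] The variables $\sqrt T\,(\hS_{\Pi_T}-\E Z_0)$ are tight in $\bH_r$.
\end{enumerate}
When these conditions hold, every limit law in \emph{(iii)} is centered Gaussian.
\end{theorem}

For a stationary process the first level telescopes, and its variance under the sliding or block design is $O(T^{-2})$. The next theorem shows that nothing similar happens at any other level, even for infinite combinations of words. It is analogous to the description of observables with zero asymptotic variance as coboundaries in ergodic theory.

\begin{theorem}[Only the first level telescopes]
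\label{thm:livsic}
Let Assumptions~\ref{ass:level2} and~\ref{ass:pos} hold. Let $\ell\in\bH_r$ have $\ell^w\ne0$ for some word with $|w|\ge2$. Then there is $c_\ell>0$ such that
\[
\Var\jb{\ell,\hS_\Pi}_r\ge c_\ell/T
\]
for every $T\ge\Delta$ and every design $\Pi$ on $[0,T]$.
\end{theorem}

\begin{corollary}[Stationary processes]
\label{cor:stat}
Let $X$ be stationary and satisfy Assumptions~\ref{ass:level2} and~\ref{ass:ell}. There is a Lebesgue-null set $\mathcal D\subset(0,\infty)$ such that the following hold for the sliding design with any $\Delta>0$, and for the block design with any $\Delta\notin\mathcal D$.
\begin{enumerate}
\item[(i)] $\MSE_r\asymp\cE(T)$. Up to a constant, no design on $[0,T]$ has smaller error.
\item[(ii)] $\MSE_r=O(1/T)$ if and only if $\tr F$ has a density $f$ on $\R\setminus\{0\}$ with
\begin{equation}
\label{eq:L2}
\int\frac{\lambda^4}{1+\lambda^2}\,f(\lambda)^2\,d\lambda<\infty .
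\end{equation}
\item[(iii)] Under \eqref{eq:L2}, $\sqrt T\,(\hS_\Pi-\E Z_0)$ converges in law in $\bH_r$ to a centered Gaussian vector. If Assumption~\ref{ass:pos} also holds, the kernel of its covariance operator is exactly the sum of levels zero and one.
\end{enumerate}
\end{corollary}

\begin{remark}[Discrete observations]
Suppose that the signature, truncated at level $M$, is computed from interpolated data with mean-squared error $O(\delta^\gamma)$ per window at mesh $\delta$, as in \citet{Schenck2026}. By the triangle inequality, the root MSE changes by $O(\delta^{\gamma/2})$. The order \eqref{eq:intro} therefore persists if $M$ covers the words in Theorem~\ref{thm:rate}(ii) and $\delta^\gamma$ is at most a small constant times the right-hand side.
\end{remark}

\section{Fractional Ornstein--Uhlenbeck Processes and Oscillating Memory}
\label{sec:examples}

Consider the stationary solution of $dX_t=-\Theta X_t\,dt+\sigma\,dB^H_t$. Here $B^H$ is a standard fractional Brownian motion in $\R^d$, the matrix $\sigma$ is invertible, and the eigenvalues of $\Theta$ have positive real parts. Neither matrix needs to be diagonal, and $X$ need not be reversible.

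\begin{proposition}[Correlated fOU processes]
\label{prop:fou}
For $H\in(1/4,1)$, Assumptions~\ref{ass:level2}--\ref{ass:pos} and condition \eqref{eq:L2} hold, and Corollary~\ref{cor:stat} applies with $\mathcal D=\emptyset$.
\end{proposition}

\begin{proof}
The measure $\nu$ has the continuous density
\[
c_H|\lambda|^{3-2H}(\Theta+i\lambda)^{-1}\sigma\sigma^\top\bigl((\Theta+i\lambda)^{-1}\bigr)^{*}.
\]
This matrix lies between two positive multiples of $|\lambda|^{3-2H}\jb\lambda^{-2}I_d$, which gives Assumptions~\ref{ass:ell} and~\ref{ass:pos}. The density of $\bar\mu$ is $O(\jb\lambda^{-2H})$, hence square-integrable. This gives \eqref{eq:L2} and $\cE(1)<\infty$. The imaginary part of the density of $\nu$ is $O(|\lambda|^{-2H})$ at infinity, so the integral in \eqref{eq:area} converges as $\eps\downarrow0$ by dominated convergence. Thus Assumption~\ref{ass:level2} holds. Finally, continuity of the density and the bound $O(\jb\lambda^{-2H})$ show that every $\Delta$ has properties (G1) and (G2) of Appendix~\ref{app:cor}, which define the complement of $\mathcal D$.
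\end{proof}

The exceptional set in Corollary~\ref{cor:stat} cannot be removed in general. Let $X$ have independent stationary coordinates with spectral density
\[
\jb\lambda^{-2}+\bigl||\lambda|-1\bigr|^{-\beta}\,\mathbf 1\bigl\{\bigl||\lambda|-1\bigr|\le1/2\bigr\},\qquad 0<\beta<1 .
\]
Its autocovariance has an oscillating tail proportional to $t^{\beta-1}\cos t$, and all three assumptions hold. An interval of length $1/T$ at distance $k/T$ from a pole, with $0\le k\le T/4$, has mass of order $T^{\beta-1}(1+k)^{-\beta}$. Summing the squares of these masses gives $\cE(T)$. For blocks, $|\hP|^2$ has peaks of height one and width of order $1/T$ at the multiples of $2\pi/\Delta$; see \eqref{eq:fejer}. Hence $\cR\asymp T^{\beta-1}$ if $\Delta\in2\pi\mathbb N$, and $\cR=O(1/T)$ otherwise. Theorem~\ref{thm:rate} gives the following orders of $\MSE_r$ as $T\to\infty$.

\begin{center}
\begin{tabular}{lccc}
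\toprule
Design & $\beta<1/2$ & $\beta=1/2$ & $\beta>1/2$\\
\midrule
Sliding, or blocks with $\Delta\notin2\pi\mathbb N$ & $T^{-1}$ & $T^{-1}\log T$ & $T^{2\beta-2}$\\
Blocks with $\Delta\in2\pi\mathbb N$ & $T^{\beta-1}$ & $T^{-1/2}$ & $T^{\beta-1}$\\
\bottomrule
\end{tabular}
\end{center}

Cutting this process into whole periods thus costs a power of $T$. The last column shows that the bound $\cE(T)^{1/2}$ in Theorem~\ref{thm:rate}(i) is attained.

Singular spectra are covered as well. If the coordinates are independent and each has as spectral measure the middle-thirds Cantor measure placed on $\pm[1,2]$, then $\cE(T)\asymp T^{-\log2/\log3}$. This is the order of the error of the sliding average.

\section{Discussion}
\label{sec:discussion}

For the stationary processes of Corollary~\ref{cor:stat}, the best variance exponent of a window average is the correlation dimension of $\bar\mu$, whenever that dimension exists. This rate is already forced by the single word $12$. Keeping all levels, even with exponentially growing weights, changes only the constant. Sliding windows attain the rate for every window length, which is a reason to prefer them when the data may be seasonal.

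The results have three limitations. They concern Gaussian processes. They concern the fluctuation of the estimator, with each window observed continuously. Finally, the lower bounds apply to window averages and not to all estimators; a correctly specified parametric model may do better under long memory. It remains open whether \eqref{eq:intro} describes the variance of the piecewise-linear estimator uniformly in the mesh, and which limit laws occur when the parametric rate fails.

\appendix

\section{Wick Sums and the First Derivative of the Covariance}
\label{app:wick}

The estimates of this appendix are deterministic. Let $\bT$ be a disjoint union of compact intervals $J_1<\dots<J_b$, with total length $|\bT|$ and set of $2b$ endpoints $\partial\bT$. A \emph{kernel} is a map $\cK:\bT^2\to\R^{d\times d}$ that is smooth on each rectangle $J_a\times J_{a'}$ and satisfies $\cK(t,s)=\cK(s,t)^\top$. Positivity is not required. Write $|\cdot|$ for the largest absolute entry of a matrix, put $G=\partial_1\cK$, and define the seminorm
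\[
\cN(\cK)=\max\Bigl\{|\bT|^{1/2}\sup_{s\in\bT}\|G(\cdot,s)\|_{L^2(\bT)},\ \int_\bT|G(u,u)|\,du\Bigr\}.
\]
Cutting the intervals into smaller ones does not change $\cN$.

Fix an ordered list of $2n$ \emph{positions}. Each position $p$ carries a letter $i_p$ and one of the intervals, and the intervals are non-decreasing along the list. We allow one further \emph{marked} position $*$ anywhere in the list, which carries a smooth complex function $\zeta$ instead of a letter. For a pairing $P$ of the $2n$ unmarked positions, put
\[
F_P(t)=\zeta(t_*)\prod_{\{p,q\}\in P}\cK^{i_pi_q}(t_p,t_q),\qquad
I_P(\cK)=\int\Bigl(\prod_p\partial_p\Bigr)F_P(t)\,dt .
\]
Every variable is differentiated once, and the integral is over increasing $t$ with each $t_p$ in its interval. If there is no marked position, we omit $\zeta$ and read $\|\zeta\|_\infty$ as $1$. In that case, if $\cK$ is the covariance of a smooth centered Gaussian process $Y$ on $\bT$, Wick's formula gives
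\begin{equation}
\label{eq:wick}
\sum_PI_P(\cK)=\E\prod_{a=1}^bS^{w_a}(Y)_{J_a},
\end{equation}
where $w_a$ is the word carried by the positions in $J_a$.

\subsection{Reduction by Integration by Parts}

A \emph{configuration} $\gamma$ divides the positions of each interval into consecutive groups: an initial group, some \emph{free} groups, and a final group. The initial and final groups may be empty. Each free group contains one distinguished position, its \emph{leader}.

The value $I_{P,\gamma}$ is defined as follows. Differentiate $F_P$ once in the variable of each leader. Set the variables of the initial and final groups equal to the left and right endpoints of their interval. Give all positions of a free group one common variable, and integrate these common variables in increasing order over their intervals. Thus $I_P$ is the value of the configuration in which each position forms its own free group.

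Call $\gamma$ \emph{admissible} for $P$ if $*$ is not a leader and each pair of $P$ contains a leader. A pair is \emph{double} if both of its positions are leaders. An admissible configuration without double pairs is \emph{reduced}. It has $n$ free groups, and its integrand is
\begin{equation}
\label{eq:reduced}
\zeta(t_*)\prod_{p\text{ leader}}G^{i_pi_{P(p)}}(t_p,t_{P(p)}),
\end{equation}
where $P(p)$ is the partner of $p$.

\begin{lemma}[Reduction]
\label{lem:reduce}
$I_P$ is a sum of at most $2\cdot8^n$ terms $\pm I_{P,\gamma}$ with $\gamma$ reduced. The configurations and signs do not depend on $\cK$ or $\zeta$.
\end{lemma}

\begin{proof}
If there is a marked position, first integrate its variable between its two neighbors. This gives two admissible configurations with $n$ double pairs. Otherwise we start from one such configuration.

Let $\gamma$ be admissible with $k\ge1$ double pairs. It has $n+k$ free groups. Call a free group a \emph{root} if its leader lies in a double pair. The \emph{parent} of any other free group is the group that contains the partner of its leader. Roots, initial groups and final groups have no parent. For a root $B$, let $\cT(B)$ consist of $B$ and of all free groups from which $B$ is reached by repeatedly passing to the parent. These $2k$ trees are disjoint.

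\emph{Claim. If no group of $\cT(B)$ contains $*$, then $I_{P,\gamma}$ is a signed sum of $2|\cT(B)|$ values of admissible configurations with $k-1$ double pairs.}

We use induction on $|\cT(B)|$. Let $p$ be the leader of $B$ and $u$ its variable. Each other position $q\in B$ is unmarked and is not a leader, so its partner leads a free group $B_q$. This group differs from $B$, because the partner of $p$ is a leader. The groups $B_q$ are distinct, and they are exactly the children of $B$.

By the chain rule, on $F_P$ differentiated in the other leaders,
\[
\partial_p=\frac{\partial}{\partial u}-\sum_{q\in B\setminus\{p\}}\partial_q .
\]
Integrating $\partial/\partial u$ gives two boundary terms. In each of them, $B$ is merged into a neighboring group and $p$ ceases to be a leader. These configurations are admissible and have $k-1$ double pairs.

The term with $\partial_q$ is the configuration in which $q$ replaces $p$ as leader of $B$. It is admissible, and the pair of $q$ has become double in place of the pair of $p$. Now $B$ and $B_q$ are roots, and the group led by the partner of $p$ has parent $B$. No other parent changes. The tree of the new root $B_q$ is therefore the old subtree below $B_q$. By induction, this term expands into twice as many terms as that subtree has groups. Adding these numbers and the two boundary terms gives $2|\cT(B)|$, which proves the claim.

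At least $2k-1\ge k$ of the trees avoid $*$, so one of them has at most $(n+k)/k$ groups. We always use such a tree. The final number of terms is at most
\[
2\prod_{k=1}^n\frac{2(n+k)}{k}=2\cdot2^n\binom{2n}{n}\le2\cdot8^n. \qedhere
\]
\end{proof}

\subsection{Bounds on Wick Sums}

\begin{lemma}
\label{lem:graph}
Let $\cK_1,\dots,\cK_n$ be kernels with $G_a=\partial_1\cK_a$, and let $\alpha:\{1,\dots,n\}\to\{1,\dots,n\}\sqcup\partial\bT$ be any map. Put $u_x=x$ for $x\in\partial\bT$. Then
\[
\int_{\bT^n}\prod_{a=1}^n|G_a(u_a,u_{\alpha(a)})|\,du\le\prod_{a=1}^n\cN(\cK_a).
\]
\end{lemma}

\begin{proof}
If $a$ is not the image of any remaining index, then $u_a$ occurs in one factor only. Integrating it out costs at most $\cN(\cK_a)$ by Cauchy--Schwarz. When no such index is left, $\alpha$ permutes the remaining indices, and the integral factors over its cycles. A fixed point gives $\int|G_a(u,u)|\,du$. A longer cycle gives the trace of a product of at least two integral operators. This is at most the product of their Hilbert--Schmidt norms, and $\|G_a\|_{L^2(\bT^2)}\le\cN(\cK_a)$.
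\end{proof}

\begin{proposition}
\label{prop:master}
\leavevmode
\begin{enumerate}
\item[(a)] For kernels $\cK,\cK'$ and $n\ge1$,
\[
|I_P(\cK)-I_P(\cK')|\le2n\,8^n\|\zeta\|_\infty\,\cN(\cK-\cK')\max\{\cN(\cK),\cN(\cK')\}^{n-1}.
\]
\item[(b)] $\sum_P|I_P(\cK)|\le4^{b+1}\bigl(128\,\cN(\cK)\bigr)^n\|\zeta\|_\infty$.
\item[(c)] If $\cK=\cK_0+\cK_1$ with $|\partial_1\partial_2\cK_0|\le A$ and $\cN(\cK_1)\le\tau$, where $\tau>0$, then
\[
\sum_P|I_P(\cK)|\le4^{b+1}e^{A|\bT|^2/\tau}\,(512\,\tau)^n\|\zeta\|_\infty .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply Lemma~\ref{lem:reduce}, change the factors of \eqref{eq:reduced} one at a time, and use Lemma~\ref{lem:graph}.

(b) By Lemma~\ref{lem:reduce}, the sum is at most $2\cdot8^n\sum_\gamma\sum_P|I_{P,\gamma}|$, where $P$ runs over the pairings for which $\gamma$ is reduced. For a fixed $\gamma$, these are the $n!$ bijections from the leaders to the unmarked non-leaders. Number the free groups $1,\dots,n$ in order, and label the other groups by their endpoints. Let $k_x$ be the number of unmarked non-leaders in group $x$, so that $\sum_xk_x=n$. Then
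\[
\sum_P|I_{P,\gamma}|\le\|\zeta\|_\infty\int_{u_1<\dots<u_n}\per_{\mathbf k}(u)\,du ,
\]
where $\per_{\mathbf k}(u)$ is the permanent of the $n\times n$ matrix in which the column $(|G(u_a,u_x)|)_{a\le n}$ appears $k_x$ times.

Given $\mathbf k$, a configuration is determined by its set of leaders and by whether $*$ joins the group on its left or on its right. Hence at most $2\cdot4^n$ configurations share the same $\mathbf k$. There are $\binom{2n+2b-1}{n}\le4^{n+b}$ vectors $\mathbf k$. The function $\sum_{\mathbf k}\per_{\mathbf k}$ is symmetric in $u_1,\dots,u_n$, and each permanent is a sum of $n!$ products covered by Lemma~\ref{lem:graph}. Therefore
\[
\int_{u_1<\dots<u_n}\sum_{\mathbf k}\per_{\mathbf k}(u)\,du=\frac1{n!}\int_{\bT^n}\sum_{\mathbf k}\per_{\mathbf k}(u)\,du\le4^{n+b}\cN(\cK)^n .
\]
Multiplying by $2\cdot8^n$ and $2\cdot4^n$ gives (b).

(c) Expand the product over the pairs, and consider the terms in which $j$ pairs carry $\cK_0$. There are at most $4^n$ choices of their $2j$ positions and $(2j-1)!!$ ways to pair them. Their variables range over a set of volume at most $|\bT|^{2j}/(2j)!$. Once these variables are fixed, they cut $\bT$ into $b+2j$ intervals, and (b) applies to the remaining positions. The total is at most
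\[
\sum_{j=0}^n4^n\,\frac{A^j|\bT|^{2j}}{2^jj!}\;4^{b+2j+1}(128\,\tau)^{n-j}\|\zeta\|_\infty
\le4^{b+1}(512\,\tau)^n\,e^{A|\bT|^2/(16\tau)}\|\zeta\|_\infty. \qedhere
\]
\end{proof}

\section{Chaos Estimates for Window Signatures}
\label{app:chaos}

\subsection{The Correlation Integral}

Let $C_l=[l/T,(l+1)/T)$. Two points at distance at most $1/T$ lie in equal or adjacent cells, so
$\sum_l\bar\mu(C_l)^2\le\cE(T)\le3\sum_l\bar\mu(C_l)^2$.
Dividing each cell into $k$ parts and using Cauchy--Schwarz, we get
\begin{equation}
\label{eq:doubling}
\cE(kT)\le\cE(T)\le3k\,\cE(kT),\qquad k\in\mathbb N .
\end{equation}
In particular, $\cE(T)\gtrsim1/T$ for $T\ge\Delta$, and $\cE$ is finite everywhere if it is finite somewhere. In that case $\cE(T)\to\sum_\lambda\bar\mu(\{\lambda\})^2$ as $T\to\infty$.

Put $m_T(\xi)=T\bar\mu([\xi-\frac1{2T},\xi+\frac1{2T}])$. Fubini's theorem gives
\begin{equation}
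\label{eq:mT}
\|m_T\|_{L^2(\R)}^2\le T\cE(T).
\end{equation}
Since $m_T\to\bar\mu$ as distributions, $\bar\mu$ has a density in $L^2$ whenever $T\cE(T)$ is bounded along a sequence $T\to\infty$. Conversely, a density $\bar f\in L^2$ gives $T\cE(T)\le2\|\bar f\|_{L^2}^2$.

Define the real matrix function
\[
\Gamma(t)=\int\bigl(e^{i\lambda t}-1-i\lambda t\mathbf 1_{|\lambda|\le1}\bigr)\lambda^{-2}\,\nu(d\lambda),
\]
with the integrand extended continuously at $\lambda=0$, and let $\Gamma_{\eps\eps'}=\Gamma*\psi_\eps*\psi_{\eps'}$. Then
\begin{equation}
\label{eq:cov}
\E[X^\eps_{s,t}(X^{\eps'}_{s',t'})^\top]=\Gamma_{\eps\eps'}(t-t')-\Gamma_{\eps\eps'}(t-s')-\Gamma_{\eps\eps'}(s-t')+\Gamma_{\eps\eps'}(s-s').
\end{equation}
It follows that $\E S^{ij}(X^\eps)_{0,1}$ is the $(j,i)$ entry of $\Gamma_{\eps\eps}'(0)-\Gamma_{\eps\eps}(1)+\Gamma_{\eps\eps}(0)$. The second part of Assumption~\ref{ass:level2} is therefore equivalent to the convergence of
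\begin{equation}
\label{eq:area}
\Gamma_{\eps\eps}'(0)=-\int\bigl(|\widehat\psi(\eps\lambda)|^2-\mathbf 1_{|\lambda|\le1}\bigr)\lambda^{-1}\operatorname{Im}\nu(d\lambda).
\end{equation}
The real part of $\nu$ does not contribute because it is even.

\begin{lemma}
\label{lem:g}
Suppose that $\cE(1)<\infty$. The tempered distribution $g(t)=\int e^{i\lambda t}(1+i\lambda)^{-1}\nu(d\lambda)$ is a function satisfying $\|g\|^2_{L^2[-T,T]}\lesssim T\cE(T)$, and $\Gamma'\in L^2_{\mathrm{loc}}$. With $\rho(h)=\|g\|_{L^2[h-\Delta-1,\,h+\Delta+1]}$ we have, uniformly in $h,\eps,\eps'$,
\begin{equation}
\label{eq:osc}
\inf_{c\in\R^{d\times d}}\|\Gamma_{\eps\eps'}'-c\|_{L^2[h-\Delta,h+\Delta]}\lesssim\rho(h).
\end{equation}
For every regular design on $[0,T]$ and every $L\ge0$,
\begin{equation}
\label{eq:rhoavg}
\iint_{|t-t'|\ge L}\rho(t-t')^2\,\Pi(dt)\Pi(dt')\lesssim\frac1T\int_{L-\Delta-1\le|x|\le T+\Delta+1}|g(x)|^2dx\lesssim\cE(T).
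\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth probability density supported in $[-1/2,1/2]$. Then $\widehat\chi(t)=\int e^{i\xi t}\chi(\xi)d\xi$ has real part at least $\cos(1/2)$ on $[-1,1]$. The product $\widehat\chi(t/T)g(t)$ is the Fourier transform of
\[
\xi\mapsto\int T\chi(T(\xi-\lambda))(1+i\lambda)^{-1}\nu(d\lambda).
\]
The entries of this function are bounded by $\|\chi\|_\infty m_T(\xi)$, since $|\nu^{ij}|\le\mu$. Plancherel's theorem and \eqref{eq:mT} give the bound on $g$.

Next, $-\Gamma''=g+g'$, so $-\Gamma'$ is the sum of $g$ and a primitive of $g$. This proves that $\Gamma'\in L^2_{\mathrm{loc}}$. It also proves \eqref{eq:osc}, because $\psi_\eps*\psi_{\eps'}$ is a probability density supported in $[-1,1]$. Finally, a regular design gives mass $O(1/T)$ to each interval of length $2\Delta+2$, so \eqref{eq:rhoavg} follows from Fubini's theorem.
\end{proof}

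\subsection{Moments and Covariances}

Assumption~\ref{ass:level2} is in force for the rest of this appendix. Let $\bT$ consist of two copies of $[0,\Delta]$. Let $\cK_{\eps\eps'}$ be the covariance of the process that equals $X^\eps_{0,\cdot}$ on the first copy and $X^{\eps'}_{0,\cdot}$ on the second. By \eqref{eq:cov}, on each of the four rectangles,
\[
\partial_1\cK_{\eps\eps'}(u,s)=\widetilde\Gamma'(u-s)-\widetilde\Gamma'(u)
\quad\text{for some }\widetilde\Gamma\in\{\Gamma_{\eps\eps},\Gamma_{\eps\eps'},\Gamma_{\eps'\eps'}\}.
\]
Each $\widetilde\Gamma'$ converges to $\Gamma'$ in $L^2[-\Delta,\Delta]$. The diagonal of $\bT^2$ involves only $\Gamma_{\eps\eps}$ and $\Gamma_{\eps'\eps'}$, whose derivatives at zero converge by assumption. Hence
\begin{equation}
\label{eq:cauchy}
(\cK_{\eps\eps'})\text{ is Cauchy for }\cN\text{ as }\eps,\eps'\downarrow0 .
\end{equation}
The same holds for the covariance $\cK_\eps$ of $X^\eps_{0,\cdot}$ on a single copy.

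Write $Z^\eps_t=S(X^\eps)_{t,t+\Delta}$, and let $Q_j$ be the projection onto the $j$-th Wiener chaos. For words $w,w'$ put
\[
c_j(h)=\E\bigl[Q_jZ_h^{\eps,w}\;Q_jZ_0^{\eps',w'}\bigr].
\]

\begin{lemma}
\label{lem:cov}
For every $\theta\in(0,1)$ there are $B<\infty$ and $\eps_0>0$ such that, for all $\eps,\eps'\le\eps_0$, all words $w,w'$ and all $h\in\R$,
\begin{gather}
\|Z_0^{\eps,w}\|_{L^2}\le B\theta^{|w|},\label{eq:moment}\\
|c_1(h)|\le B\theta^{|w|+|w'|}\rho(h),\qquad\sum_{j\ge2}|c_j(h)|\le B\theta^{|w|+|w'|}\rho(h)^2.\label{eq:cj}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tau=\theta^2/1024$. By \eqref{eq:cauchy}, choose $\eps_0$ such that $\cN(\cK_{\eps\eps'}-\cK_{\eps_0\eps_0})\le\tau$ for $\eps,\eps'\le\eps_0$. Then \eqref{eq:moment} follows from \eqref{eq:wick} and Proposition~\ref{prop:master}(c), with $\cK_0=\cK_{\eps_0\eps_0}$ and $n=|w|$.

For \eqref{eq:cj} we may assume that $|w|+|w'|=2n$ is even, since otherwise all $c_j$ vanish. Place $X^\eps_{h,h+\cdot}$ on the first copy and $X^{\eps'}_{0,\cdot}$ on the second. Write the covariance as $\cK_{\parallel}+\cK_\times$, where the first term is supported on the two diagonal squares and the second on the other two rectangles. By the diagram formula, $c_j(h)$ is the sum of $I_P$ over the pairings with exactly $j$ pairs joining the two copies.

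By \eqref{eq:cov}, the partial derivatives of $\cK_\times(s,t)$, for $s$ in the first copy and $t$ in the second, are
\[
\Gamma_{\eps\eps'}'(h+s-t)-\Gamma_{\eps\eps'}'(h+s)\qquad\text{and}\qquad\Gamma_{\eps\eps'}'(h-t)-\Gamma_{\eps\eps'}'(h+s-t).
\]
Constants cancel in both expressions, and $\cK_\times$ vanishes on the diagonal squares. So \eqref{eq:osc} gives $\cN(\cK_\times)\le C_0\rho(h)$.

If $\rho(h)=0$, all $c_j(h)$ with $j\ge1$ vanish. Otherwise put $z=\tau/(C_0\rho(h))$. By stationarity of increments, $\cK_\parallel$ is the diagonal part of $\cK_{\eps\eps'}$. Hence $\cK_\parallel+z\cK_\times$ is within $\cN$-distance $2\tau$ of the diagonal part of $\cK_{\eps_0\eps_0}$. Proposition~\ref{prop:master}(c), which does not require positivity, yields
\[
\sum_jz^j|c_j(h)|\le B_1(1024\,\tau)^n=B_1\theta^{2n}.
\]
This proves the bound on $c_1$, and the second bound when $z\ge1$. When $z<1$, Cauchy--Schwarz gives
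$\sum_j|c_j(h)|\le z^{-2}\|Z_0^{\eps,w}\|_{L^2}\|Z_0^{\eps',w'}\|_{L^2}$, and we conclude by \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sig}]
By \eqref{eq:wick}, \eqref{eq:cauchy} and Proposition~\ref{prop:master}(a), $\E[Z_0^{\eps,w}Z_0^{\eps',w}]$ has a limit as $\eps,\eps'\downarrow0$. Each coordinate is therefore Cauchy in $L^2$. The bound \eqref{eq:moment} with $dr^2\theta^2<1$ upgrades this to convergence in $L^2(\Omega;\bH_r)$. By stationarity the convergence is uniform in $t$, so stationarity and $L^2$-continuity pass to the limit.
\end{proof}

By passing to the limit, Lemma~\ref{lem:cov} also holds with $Z$ in place of $Z^\eps$, of $Z^{\eps'}$, or of both.

\subsection{Chaos Kernels}

For a word $v=i_1\cdots i_j$, with $j\ge0$, and $0\le u_1\le\dots\le u_j\le\Delta$, define the tensor series
\[
\Phi_v^\eps(u)=\E\bigl[S(X^\eps)_{0,u_1}\otimes e_{i_1}\otimes S(X^\eps)_{u_1,u_2}\otimes\cdots\otimes e_{i_j}\otimes S(X^\eps)_{u_j,\Delta}\bigr].
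\]
Expanding products of Gaussian variables into Wick products gives
\begin{equation}
\label{eq:chaos}
Q_jZ_t^\eps=\sum_{|v|=j}\int_{0<u_1<\dots<u_j<\Delta}\Phi_v^\eps(u)\;{:}\dot X^{\eps,i_1}_{t+u_1}\cdots\dot X^{\eps,i_j}_{t+u_j}{:}\;du .
\end{equation}

\begin{lemma}
\label{lem:kernels}
\leavevmode
\begin{enumerate}
\item[(a)] As $\eps\downarrow0$, $\Phi_v^\eps$ converges in $\bH_r$, uniformly on the closed simplex, to a continuous function $\Phi_v$. There is $C$ such that $\|\Phi_v^\eps(u)\|_r\le C^{|v|+1}$ for all $v$, all $u$ and all small $\eps$.
\item[(b)] For every $\theta\in(0,1)$ there is $B$ such that, for all small $\eps$, all letters $i$, all words $w$ and all $\lambda$,
\[
\Bigl|\int_0^\Delta e^{i\lambda u}\,\Phi_i^{\eps}(u)^w\,du\Bigr|\le B\,|w|\,\theta^{|w|-1}\jb\lambda^{-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\tau$ and $\eps_0$ as in the proof of Lemma~\ref{lem:cov}, and split $\cK_\eps=\cK_{\eps_0}+(\cK_\eps-\cK_{\eps_0})$.

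(a) The coordinate $\Phi_v^\eps(u)^w$ vanishes if $|w|<j$. Otherwise it is a sum over at most $2^{|w|}$ occurrences of $v$ as a subsequence of $w$. Each summand has the form \eqref{eq:wick}, with kernel $\cK_\eps$ on $[0,\Delta]$ cut into $j+1$ intervals. By Proposition~\ref{prop:master}(a) it converges uniformly in $u$. By Proposition~\ref{prop:master}(c),
\[
|\Phi_v^\eps(u)^w|\le B\,2^{|w|}4^j\theta^{|w|-j}.
\]
If $2r\sqrt d\,\theta\le1/2$, summing over $w$ gives $\|\Phi_v^\eps(u)\|_r\le2B(8r\sqrt d)^j$. It also gives uniform convergence in $\bH_r$, and continuity of the limit.

(b) The integral is a sum, over the at most $|w|$ occurrences of $i$ in $w$, of Wick sums with one marked position. That position carries $\zeta(u)=\mathrm e_{0,u}(\lambda)$, and $\|\zeta\|_\infty\le\min(\Delta,2/|\lambda|)$. Apply Proposition~\ref{prop:master}(c).
\end{proof}

Fix $\ell\in\bH_r$ and $j\ge1$. For $|v|=j$, put $\varphi_v(u)=\jb{\ell,\Phi_v(u)}_r$ on the simplex. Extend this family to $[0,\Delta]^j$ so that it is invariant under simultaneous permutations of letters and times, and extend it by zero to $\R^j$. Its Fourier transforms
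\[
\kappa_v(\lambda)=\int e^{i\lambda\cdot u}\varphi_v(u)\,du
\]
are entire functions. Define $\kappa^\eps_v$ in the same way from $\Phi_v^\eps$. By \eqref{eq:chaos} and the isometry for Wick products,
\begin{multline}
\label{eq:isometry}
\E\Bigl|Q_j\int\jb{\ell,Z_t^\eps}_r\,\Pi(dt)\Bigr|^2\\
=\frac1{j!}\int|\hP(\lambda_1+\dots+\lambda_j)|^2\sum_{v,v'}\kappa^\eps_v(\lambda)\overline{\kappa^\eps_{v'}(\lambda)}\prod_{l=1}^j|\widehat\psi(\eps\lambda_l)|^2\,\nu^{i_li'_l}(d\lambda_l).
\end{multline}
Suppose that $\kappa_v^\eps$ vanishes unless all letters of $v$ lie in a set $\mathcal A$, and that $(\nu^{ii'})_{i,i'\in\mathcal A}\ge\mu_0I$ for a scalar measure $\mu_0$. Tensor products preserve the order of non-negative matrices, and $\kappa^\eps_v\to\kappa_v$ pointwise. Fatou's lemma therefore gives
\begin{equation}
\label{eq:lower}
\E\bigl|Q_j\jb{\ell,\hS_\Pi}_r\bigr|^2\ge\frac1{j!}\int|\hP(\lambda_1+\dots+\lambda_j)|^2\sum_{|v|=j}|\kappa_v(\lambda)|^2\,\mu_0^{\otimes j}(d\lambda).
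\end{equation}
For $j=1$, let $\kappa^w_i$ be the transform belonging to the coordinate $w$. Lemma~\ref{lem:kernels}(b) and dominated convergence give the identity
\begin{equation}
\label{eq:first}
\E\bigl[Q_1\hS_\Pi^w\;Q_1\hS_\Pi^{w'}\bigr]=\int|\hP(\lambda)|^2\sum_{i,i'}\kappa_i^w(\lambda)\overline{\kappa_{i'}^{w'}(\lambda)}\,\nu^{ii'}(d\lambda).
\end{equation}
We will also use that every design on $[0,T]$ satisfies
\begin{equation}
\label{eq:cos}
|\hP(\xi)|\ge\cos1\qquad\text{for }|\xi|\le1/T .
\end{equation}

\section{Proofs of the Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\paragraph{Upper bounds.}
Choose $\theta$ with $dr^2\theta^2<1$. By orthogonality of the chaoses, $\MSE_r(\Pi)=\sum_{j\ge1}\E\|Q_j\hS_\Pi\|_r^2$. Summing \eqref{eq:cj} over $w=w'$ and using \eqref{eq:rhoavg}, we obtain
\[
\sum_{j\ge2}\E\|Q_j\hS_\Pi\|_r^2\lesssim\iint\rho(t-t')^2\,\Pi(dt)\Pi(dt')\lesssim\cE(T).
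\]
By \eqref{eq:first}, Lemma~\ref{lem:kernels}(b) and $\nu\le\mu I_d$, we have $\E\|Q_1\hS_\Pi\|_r^2\lesssim\cR(\Pi)$. Alternatively, \eqref{eq:cj} and Cauchy--Schwarz give
\[
\E\|Q_1\hS_\Pi\|_r^2\lesssim\iint\rho(t-t')\,\Pi(dt)\Pi(dt')\lesssim\cE(T)^{1/2}.
\]
Since $\cE(T)\le\cE(\Delta)<\infty$, both bounds in (i) follow.

\paragraph{The lower bound $\cE(T)$.}
For the coordinate $w=12$, with $j=2$ and $v=12$, the transform is
\[
\kappa(\lambda,\lambda')=\int_{0<u<u'<\Delta}e^{i\lambda u+i\lambda'u'}du\,du'
=\frac{\mathrm e_{0,\Delta}(\lambda+\lambda')-\mathrm e_{0,\Delta}(\lambda')}{i\lambda}.
\]
It does not vanish on the line $\lambda+\lambda'=0$, because $\kappa(0,0)=\Delta^2/2$ and $|\mathrm e_{0,\Delta}(\lambda')|<\Delta$ for $\lambda'\ne0$. If $|\lambda+\lambda'|\le1/\Delta$, the numerator has modulus at least $\Delta\cos1-2/|\lambda'|$. Combining this bound for large $|\lambda|$ with continuity for bounded $|\lambda|$, we find $a,c>0$ such that
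\[
|\kappa(\lambda,\lambda')|^2\ge\frac{c}{\jb\lambda\jb{\lambda'}}\qquad\text{whenever }|\lambda+\lambda'|\le a .
\]
Apply \eqref{eq:lower} with $\mathcal A=\{1,2\}$ and $\mu_0=c_0\mu$. By \eqref{eq:cos}, the symmetry of $\mu$ and \eqref{eq:doubling},
\begin{equation}
\label{eq:lowE}
\Var\hS_\Pi^{12}\gtrsim\cE(\max\{T,1/a\})\gtrsim\cE(T).
\end{equation}

\paragraph{The lower bound $\cR(\Pi)$.}
Let $V(u)=\E(X^1_{0,u})^2$. Suppose first that $V(u_0)=0$ for some $u_0>0$. Then $\nu^{11}$ is supported on the discrete zero set of $\mathrm e_{0,u_0}$, and so is $\mu$ by Assumption~\ref{ass:ell}. Thus $\mu$ has an atom and $\inf_T\cE(T)>0$. Since $\cR(\Pi)$ is bounded, \eqref{eq:lowE} suffices in this case.

Now suppose that $V>0$ on $(0,\Delta]$. Let $w_k$ consist of $2k$ letters $1$ followed by one letter $2$. Then
\[
\Phi_2(u)^{w_k}=\frac{\E(X^1_{0,u})^{2k}}{(2k)!}=\frac{V(u)^k}{2^kk!}.
\]
Put $b_k(\lambda)=\int_0^\Delta e^{i\lambda u}V(u)^kdu$. By \eqref{eq:lower} with $j=1$, there are $a_k>0$ such that
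\begin{equation}
\label{eq:lowR}
\Var\hS_\Pi^{w_k}\ge a_k\int|\hP(\lambda)|^2|b_k(\lambda)|^2\mu(d\lambda).
\end{equation}
The functions $b_k$, $k\ge0$, have no common real zero. Indeed, at a common zero $\lambda$ we would have $\int_0^\Delta e^{i\lambda u}e^{-yV(u)}du=0$ for all $y>0$. This is impossible, because the probability measures proportional to $e^{-yV(u)}du$ concentrate at $u=0$ as $y\to\infty$.

Moreover, $V=-2\Gamma^{11}$ is absolutely continuous by Lemma~\ref{lem:g}. Integration by parts and the Riemann--Lebesgue lemma give $|\lambda b_1(\lambda)|\to V(\Delta)>0$ as $|\lambda|\to\infty$. By compactness, there is $k_0$ with $\sum_{k\le k_0}|b_k(\lambda)|^2\gtrsim\jb\lambda^{-2}$ on all of $\R$. Summing \eqref{eq:lowR} over $k\le k_0$ and adding \eqref{eq:lowE} proves (ii).

The consistency statement follows from $\cE(T)\lesssim\MSE_r\lesssim\cE(T)^{1/2}$ and $\cE(T)\to\sum_\lambda\bar\mu(\{\lambda\})^2$. \qed

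\medskip
The transform $\kappa$ used for \eqref{eq:lowE} does not depend on $\eps$. Under Assumption~\ref{ass:ell} alone, \eqref{eq:isometry} with $\Pi=\delta_0$ and Fatou's lemma therefore give $\liminf_{\eps\downarrow0}\Var S^{12}(X^\eps)_{0,1}\gtrsim\cE(1)$. So $L^2$ convergence of the second level implies Assumption~\ref{ass:level2}, as stated in Section~\ref{sec:prelim}.

\subsection{Proof of Theorem~\ref{thm:clt}}

\paragraph{The equivalences.}
By the discussion following \eqref{eq:mT}, condition (i) is equivalent to $\cE(T)+\cR(\Pi_T)=O(1/T)$. By Theorem~\ref{thm:rate}, this is equivalent to (ii), for any $r$. Condition (ii) with weight $2r$ implies (iii), because bounded subsets of $\bH_{2r}$ are relatively compact in $\bH_r$.

Now assume (iii). Each coordinate of the error lies in a fixed finite sum of chaoses, on which the $L^2$ and $L^4$ norms are equivalent \citep[Thm.~5.10]{Janson1997}. By the Paley--Zygmund inequality, a tight family in such a space is bounded in $L^2$. Applying this to the finitely many words in Theorem~\ref{thm:rate}(ii) gives (i).

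\paragraph{Gaussian limits.}
We use two results of \citet{NP2005} and \citet{PT2005}; see also \citet[Chs.~5--6]{NourdinPeccati2012}.
\begin{enumerate}
\item[(F1)] The fourth cumulant of a multiple Wiener integral of order $j\ge2$ with symmetric kernel $k$ lies between $0$ and $C_j\max_{1\le a<j}\|k\otimes_ak\|^2$, where $\otimes_a$ denotes contraction in $a$ variables.
\item[(F2)] Consider random vectors whose components lie in fixed chaoses of orders at least one. If their covariance matrices converge and the fourth cumulant of each component tends to zero, they converge in law to the centered Gaussian vector with the limiting covariance.
\end{enumerate}
Assume (i), so that $g\in L^2(\R)$ by Lemma~\ref{lem:g}. Fix $w$ and $j\ge2$. Put $Y_T=\sqrt T\,Q_j\hS_{\Pi_T}^w$, and define $Y_T^\eps$ in the same way from $Z^\eps$.

Let $\eta_\eps=\E|Z_0^w-Z_0^{\eps,w}|^2$. The lag-$h$ covariance of $Q_j(Z_t^w-Z_t^{\eps,w})$ is bounded both by $\eta_\eps$ and, by \eqref{eq:cj}, by $C\rho(h)^2$. We use the first bound for $|h|<L$ and \eqref{eq:rhoavg} for $|h|\ge L$. This gives
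\[
\sup_T\E|Y_T-Y_T^\eps|^2\lesssim(L+\Delta)\,\eta_\eps+\int_{|x|\ge L-\Delta-1}|g(x)|^2dx .
\]
Letting $\eps\downarrow0$ and then $L\to\infty$ shows that $Y_T^\eps\to Y_T$ in $L^2$, and hence in $L^4$, uniformly in $T$.

Fix $\eps$. The covariance $q(x)=\int e^{i\lambda x}|\widehat\psi(\eps\lambda)|^2\nu(d\lambda)$ of $\dot X^\eps$ and its derivative belong to $L^2(\R)$, by (i). Put $\bar q(h)=\sup_{|x-h|\le\Delta}|q(x)|$. This function is even and bounded, and its suprema over the intervals $[k\Delta,(k+1)\Delta]$ are square-summable by the Sobolev inequality. Let $A_T$ be the operator on $L^2(\Pi_T)$ with kernel $\bar q(t-t')$. Regularity of $\Pi_T$ gives
\[
\|A_T\|_{\mathrm{HS}}^2=O(1/T),\qquad\|A_T\|_{\mathrm{op}}\le\sup_{t\in[0,T]}\int\bar q(t-t')\,\Pi_T(dt')=o(T^{-1/2}).
\]
The last step uses that the first $n$ terms of a square-summable sequence have sum $o(\sqrt n)$.

The kernels in \eqref{eq:chaos} are bounded. Hence, for $1\le a<j$, the squared norm of the $a$-th contraction of the kernel of $Y_T^\eps$ is at most
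\[
CT^2\int\bar q(t_1-t_2)^a\,\bar q(t_2-t_3)^{j-a}\,\bar q(t_3-t_4)^a\,\bar q(t_4-t_1)^{j-a}\,\Pi_T^{\otimes4}(dt)\le C'T^2\tr A_T^4 .
\]
This tends to zero, because $\tr A_T^4\le\|A_T\|_{\mathrm{op}}^2\|A_T\|_{\mathrm{HS}}^2$. By (F1) and the uniform approximation, the fourth cumulant of $Y_T$ tends to zero. For $j=1$ it vanishes identically.

Given a subsequence that converges in law, pass to a further subsequence along which the covariances of all the variables $\sqrt T\,Q_j\hS_{\Pi_T}^w$, $j\ge1$, converge. By (F2), all finite-dimensional marginals of the limit are centered Gaussian. \qed

\subsection{Proof of Theorem~\ref{thm:livsic}}

An infinite combination of words need not have a highest chaos. The following lemma makes up for this.

\begin{lemma}
\label{lem:dense}
Under Assumption~\ref{ass:level2}, the closed linear span $\mathcal W$ of all the tensors $\Phi_v(u)$, with $|v|\ge0$ and $u$ in the closed simplex, equals $\bH_r$.
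\end{lemma}

\begin{proof}
Left multiplication by $e_i$ is bounded on $\bH_r$, and $e_i\otimes\Phi_v(u)=\Phi_{iv}(0,u)$. Thus $\mathcal W$ is invariant under these maps, and it suffices to show that $1\in\mathcal W$.

For a kernel $\cK$ on $[0,\Delta]$, let $W(\cK)$ be the series whose coordinate $w$ is the Wick sum $\sum_PI_P(\cK)$ for that word. By Proposition~\ref{prop:master}(b), $\|W(\cK)-1\|_r\to0$ as $\cN(\cK)\to0$. Take $\cK=\cK_\eps-\cK_{\eps'}$ and expand each pair. Collecting the terms in which $k$ pairs carry $-\cK_{\eps'}$ gives
\[
W(\cK_\eps-\cK_{\eps'})=\sum_{k\ge0}(-1)^k\sum_{|v|=2k}\int_{0<u_1<\dots<u_{2k}<\Delta}\Phi_v^\eps(u)\;\E\bigl[\dot X^{\eps',i_1}_{u_1}\cdots\dot X^{\eps',i_{2k}}_{u_{2k}}\bigr]\,du .
\]
Fix $\eps'$. The expectation is at most $(2k-1)!!\,A^k$ for some $A$, and the simplex has volume $\Delta^{2k}/(2k)!$. By Lemma~\ref{lem:kernels}(a), the $k$-th term has norm at most $C^{k+1}/k!$, uniformly in small $\eps$. As $\eps\downarrow0$, the right-hand side therefore converges to an element of $\mathcal W$. By \eqref{eq:cauchy}, this element tends to $1$ as $\eps'\downarrow0$.
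\end{proof}

We may assume that the function $f_0$ in Assumption~\ref{ass:pos} is bounded and compactly supported. For $j\ge2$, let $\varphi_v$ and $\kappa_v$ belong to the given $\ell$, and put
\[
s_j(\xi)=\int_{\R^{j-1}}\sum_{|v|=j}|\kappa_v(\lambda)|^2\prod_{l=1}^jf_0(\lambda_l)\,d\lambda_2\cdots d\lambda_j,
\qquad\lambda_1=\xi-\lambda_2-\dots-\lambda_j .
\]
This function is continuous, because translations are continuous in $L^1$. By \eqref{eq:lower} and \eqref{eq:cos},
\[
\Var\jb{\ell,\hS_\Pi}_r\ge\frac{\cos^21}{j!}\int_{-1/T}^{1/T}s_j(\xi)\,d\xi .
\]
The theorem follows if $s_j(0)>0$ for some $j\ge2$. Suppose instead that $s_j(0)=0$ for all $j\ge2$.

Let $|v|=j\ge2$. Then $\kappa_v$ vanishes near the origin of the hyperplane $\lambda_1+\dots+\lambda_j=0$, and so on the whole hyperplane, by analyticity. Its restriction to the hyperplane is the Fourier transform of
\[
(y_2,\dots,y_j)\mapsto\int_\R\varphi_v(t,t+y_2,\dots,t+y_j)\,dt .
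\]
This function thus vanishes almost everywhere. By continuity,
\[
\int_0^{\Delta-y_j}\varphi_v(t,t+y_2,\dots,t+y_j)\,dt=0\qquad\text{for all }0<y_2<\dots<y_j<\Delta .
\]
Divide by $\Delta-y_j$ and let $y_j\uparrow\Delta$. We obtain $\varphi_v(0,y_2,\dots,y_{j-1},\Delta)=0$, and by continuity this extends to non-strictly ordered times.

For letters $i,i'$ and any word $v'$, we have $\Phi_{iv'i'}(0,u,\Delta)=e_i\otimes\Phi_{v'}(u)\otimes e_{i'}$. Hence $\ell$ is orthogonal to $e_i\otimes\mathcal W\otimes e_{i'}$ for all $i,i'$. By Lemma~\ref{lem:dense}, $\ell^w=0$ for every word with $|w|\ge2$, which is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:stat}}
\label{app:cor}

\paragraph{The resonance term.}
For the sliding design, $|\hP(\lambda)|\le2/(T|\lambda|)$. Since $\mu=\lambda^2\tr F$, we get $\cR\le4\E|X_0|^2/T^2$.

For the block design, put $\omega=2\pi/\Delta$ and $U_k=[k\omega-\omega/2,k\omega+\omega/2)$. The Fej\'er kernel
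\begin{equation}
\label{eq:fejer}
T|\hP(\lambda)|^2=\frac{\Delta\sin^2(K\Delta\lambda/2)}{K\sin^2(\Delta\lambda/2)}\lesssim\frac{T}{1+T^2(\lambda-k\omega)^2},\qquad\lambda\in U_k,
\end{equation}
has integral $2\pi$ over each $U_k$. The contribution of $U_0$ to $T\cR$ is $O(1/T)$, again because $\mu=\lambda^2\tr F$. Let $\omega_0$ be the power of two with $\omega\in(\omega_0/2,\omega_0]$, and define the local maximal function
\[
M(x)=\sup_{0<s\le\omega_0}s^{-1}\bar\mu([x-s,x+s]).
\]
The majorant in \eqref{eq:fejer} decreases away from $k\omega$ and has bounded integral. So for $k\ne0$, the contribution of $U_k$ to $T\cR$ is $O(M(k\omega)/|k|)$. Let $\mathcal D$ be the set of $\Delta$ for which one of the following fails.
\begin{enumerate}
\item[(G1)] $\sum_{k\ge1}M(k\omega)/k<\infty$.
\item[(G2)] Each $k\omega$ with $k\ne0$ is a Lebesgue point of the density of the absolutely continuous part of $\nu$.
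\end{enumerate}
Under (G1) we have $\cR=O(1/T)$, since $\mu$ is symmetric.

Property (G2) holds for almost every $\Delta$ by Lebesgue's differentiation theorem. For (G1), put $a_l=\bar\mu([l-\omega_0,l+1+\omega_0])$, so that $\sum_la_l^2<\infty$ because $\cE(1)<\infty$. The Hardy--Littlewood inequality gives $|\{x\in[l,l+1]:M(x)>y\}|\lesssim a_l/y$, and hence $\int_l^{l+1}M^{3/4}\lesssim a_l^{3/4}$. Therefore
\begin{align*}
\int_{\omega_0/2}^{\omega_0}\sum_{k\ge1}\Bigl(\frac{M(k\omega)}k\Bigr)^{3/4}d\omega
&=\sum_{k\ge1}k^{-7/4}\int_{k\omega_0/2}^{k\omega_0}M(x)^{3/4}dx
\lesssim\sum_{l\ge0}\Bigl(\frac{a_l}{1+l}\Bigr)^{3/4}\\
&\le\Bigl(\sum_{l\ge0}a_l^2\Bigr)^{3/8}\Bigl(\sum_{l\ge0}(1+l)^{-6/5}\Bigr)^{5/8}<\infty .
\end{align*}
A non-negative sequence whose powers of order $3/4$ are summable is itself summable. Thus $\mathcal D$ is a null set.

\paragraph{Parts (i) and (ii).}
In both cases $\cR=O(1/T)$, and $1/T\lesssim\cE(T)$ by \eqref{eq:doubling}. Part (i) follows from Theorem~\ref{thm:rate}. Part (ii) follows from the discussion after \eqref{eq:mT}, since $\bar\mu=\lambda^2\jb\lambda^{-1}\tr F$.

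\paragraph{Part (iii).}
By Theorem~\ref{thm:clt} and its proof, it suffices to show that the covariances of the coordinates of $\sqrt T\,\hS_\Pi$ converge. Let $c(h)=\sum_{j\ge2}c_j(h)$, computed for $Z$ and two fixed words. By \eqref{eq:cj} we have $|c|\lesssim\rho^2$, and $\rho^2$ is integrable and summable along $\Delta\mathbb Z$ because $g\in L^2(\R)$. By dominated convergence, the contribution of the chaoses of order at least two tends to $\int c(h)\,dh$ for the sliding design and to $\Delta\sum_kc(k\Delta)$ for the block design.

For the sliding design, the first chaos contributes $O(T\cR)=O(1/T)$. For the block design we use \eqref{eq:first}, multiplied by $T$. The contribution of $U_0$ tends to zero. That of each other $U_k$ converges by (G2) and the Fej\'er--Lebesgue theorem, since the transforms $\kappa_i^w$ are continuous. These contributions are $O(M(k\omega)/|k|)$ by Lemma~\ref{lem:kernels}(b), so (G1) allows us to sum the limits. This proves convergence in law.

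Since $T\MSE_r$ is bounded, the variance of the limit in any direction $\ell\in\bH_r$ equals $\lim_TT\Var\jb{\ell,\hS_\Pi}_r$. Under Assumption~\ref{ass:pos}, Theorem~\ref{thm:livsic} shows that this limit is positive unless $\ell$ lies in levels zero and one. Level zero is deterministic. Level one equals $(X_T-X_0)/K$ for blocks and $T^{-1}\int_0^\Delta(X_{T+u}-X_u)\,du$ for sliding windows, so its variance is $O(T^{-2})$. \qed

\end{document}
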